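# On All-or-Nothing Personalization in Meta-Reinforcement Learning with Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau Envelope Meta-Reinforcement Learning (MEMRL) ties each task's policy to a meta-policy by a quadratic penalty, whose weight $\lambda$ is meant to set the degree of personalization. We ask whether this trade-off survives meta-training when the policy is a neural network. For ReLU policies, we prove that a stationary point at which anything besides the output bias is personalized is unstable whenever the task curvatures are below $\lambda$. This is the local form of the condition under which MEMRL was analyzed, and the threshold is sharp. For a layer with a trainable gain or a wide factorization, the adapted layers become stationary for their own unregularized tasks at the tight rate $\mathcal O(\log T/T)$, for every $\lambda$ and every task sequence. With a common gain and weight decay, personalization is all or nothing: either adaptation vanishes, or the meta-objective converges to its global supremum and every task is solved optimally.

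## I. Introduction

Meta-Reinforcement Learning seeks a meta-policy from which good policies for many tasks are easy to reach [2]. The MEMRL method of Toghani, Perez-Salazar, and Uribe [1] measures ease by Euclidean distance. Each task maximizes its return minus $\frac\lambda2\|\theta-w\|^2$, and the meta-parameter $w$ moves toward the average maximizer.

The weight $\lambda$ is introduced in [1] to control the similarity of the task policies, and convergence is analyzed when $\lambda$ exceeds the curvature of the returns. If the log-policy is Lipschitz in its parameters, the penalty does keep the policies similar at all times. The experiment in [1], however, uses a two-layer network. A network can change how strongly its policy responds to a parameter displacement while leaving the policy itself unchanged. This raises the following question:

*Can MEMRL settle at an intermediate degree of personalization, or does it learn to remove its own regularizer?*

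Our contributions are as follows:

- We show that the Moreau envelope is convex along the rescaling orbits of a network wherever the task curvatures are below $\lambda$. Personalized stationary points in this region are therefore unstable. They can be stable at curvature $(1+\varepsilon)\lambda$ (Theorem 1).
- We find potentials that increase at every step on a factorized layer. They force the individual task gradients to vanish on average, with a constant stepsize and no curvature bound (Theorem 2). Versions for tabular policies and sampled trajectories follow.
- We prove an all-or-nothing law for nonconcave tasks. In the second alternative, MEMRL converges globally, and we determine its rate with the exact constant (Theorem 3).

Section II gives the setup and prior work. Section III contains the results and proofs, Section IV shows that they are sharp, and Section V concludes.

## II. Problem Setup & Algorithm

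### A. Meta-Reinforcement Learning with Moreau Envelopes

Let $\mathcal I$ be a finite set of finite-horizon Markov Decision Processes (MDPs) with probabilities $p_i>0$, rewards in $[0,R]$, and discount factor $\gamma\in(0,1)$. The return $J_i(\theta)$ of the policy with parameter $\theta\in\mathbb R^d$ lies in $[0,\bar R]$, where $\bar R=R/(1-\gamma)$. We assume that $J_i$ is continuous. As in [1], set

$$V_i(w)=\max_\theta\Big[J_i(\theta)-\frac\lambda2\|\theta-w\|^2\Big],\qquad V(w)=\mathbb E_{i\sim p}V_i(w).\tag{1}$$

Let $P_i(w)$ be the set of maximizers in (1). Fully personalized policies earn $V^\star=\mathbb E_i\sup J_i$, and $V\le V^\star$.

With exact inner solutions, MEMRL with stepsize $\alpha$ is

$$\theta_i^t\in P_i(w^t),\qquad w^{t+1}=(1-\eta)w^t+\eta\operatorname{avg}_t\theta_i^t,\qquad\eta=\alpha\lambda.\tag{2}$$

Here $\operatorname{avg}_t$ averages over the task batch $\mathcal B^t$. A *full batch* means $\operatorname{avg}_t=\mathbb E_{i\sim p}$. We assume $0<\eta<1$ throughout. The maximizers are selected measurably for all tasks before the batch is drawn, with arbitrary tie-breaking. Matrix norms are Frobenius norms unless marked otherwise.

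**Related Works:** Objective (1) also appears in supervised meta-learning [3] and personalized federated learning [4]. For nonconvex losses, the analyses in [1], [3]–[5] bound $\|\nabla V\|$. They do not determine whether a personalized stationary point is stable.

Rescaling changes the curvature of a ReLU network without changing its function [6], and gradient flow conserves the imbalance between layers [7]. Gradient noise selects a point on each rescaling orbit [8], through the behavior of the squared gradient norm along the orbit. Lemma 2 reduces to the convexity of that norm as $\lambda\to\infty$. Sharpness-aware minimization reduces the imbalance [9], whereas we show that MEMRL increases it for a gain.

Arnold et al. [10] observed that extra linear layers help meta-learning by rescaling its updates, and analyzed scalar regression. The closest result is due to Saunshi et al. [11]. They study Reptile on a two-layer linear network with two antipodal least-squares tasks, initialized so that the dynamics reduce to two scalars. They prove that one weight increases and reaches $\tilde\Omega(\min\{\eta^{-1/2},(\eta T)^{1/4}\})$. Monotone growth and the exponent $1/4$ thus already occur in their example. We establish these phenomena for MEMRL with general nonconcave tasks, open sets of initializations, and a constant stepsize.

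### B. Network Policies

We use two structural properties.

**Assumption 1 (Rescaling Symmetry).** *There is a symmetric matrix $A$ such that $J_i(e^{sA}\theta)=J_i(\theta)$ for all $i$, $s$, and $\theta$.*

Every ReLU network of depth $L\ge2$ satisfies this assumption. For each hidden layer $l<L$, multiply its weights by $e^s$ and its biases by $e^{ls}$. Then multiply the output weights by $e^{-(L-1)s}$. The resulting $A$ is diagonal and vanishes only on the output bias.

**Assumption 2 (Factorized Layer).** *The parameter is $w=(X,\xi)$, where $X$ stacks $U\in\mathbb R^{m\times k}$ on top of $W\in\mathbb R^{n\times k}$. We have $J_i(w)=f_i(Z,\xi)$ with $Z=UW^\top$ and $f_i$ differentiable in $Z$. Moreover, $X^0\in\mathcal C$ in one of the following cases.*

- ***Gain:*** *$m=k=1$, so $U=u$ is a scalar and we identify $Z$ with $uW$. Set $\mathcal C=\{u>\|W\|\}$, $Q(X)=u^2-\|W\|^2$, $\Psi=\log Q$, and $r=2$.*
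- ***Wide:*** *$k\ge m+n$, and $\mathcal C$ consists of the matrices of full row rank. Set $\Psi(X)=\frac12\log\det XX^\top$ and $r=m+n$.*

The first case includes a trainable inverse temperature, or a normalization gain feeding a linear layer. The second includes two consecutive linear layers at almost every initialization. The rest of the network, with parameters $\xi$, is arbitrary.

## III. Convergence Results

The analysis in [1] requires $\lambda$ to exceed a global bound on $\|\nabla^2J_i\|_{\rm op}$. Rescaling generally rules out a global bound, so we localize the condition. Let $\Omega$ be the set of $w$ such that, for every $i$:

- $P_i(w)$ is a single point $\hat\theta_i(w)$, near which $J_i$ is real-analytic;
- $K_i=\nabla^2J_i(\hat\theta_i(w))$ satisfies $\|K_i\|_{\rm op}<\lambda$.

For a ReLU policy on finite MDPs, analyticity holds wherever no preactivation vanishes. Define

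$$y_i=A(\hat\theta_i(w)-w),\qquad\Omega_+=\{w\in\Omega:\ y_i\ne0\text{ for some }i\}.$$

Thus $\Omega_+$ is the part of $\Omega$ in which a rescalable parameter is personalized. We begin with three lemmas, the first of which is standard.

**Lemma 1 (Properties of $V_i$).**

*(a) $P_i$ has nonempty values and a closed graph, and it is monotone. Each $\theta\in P_i(w)$ satisfies $\|\theta-w\|\le\sqrt{2\bar R/\lambda}$.*

*(b) With full batches, $V(w^{t+1})-V(w^t)\ge\frac1{2\alpha}\|w^{t+1}-w^t\|^2$.*

*(c) $\Omega$ is open. On it, $\hat\theta_i$ and $V_i$ are analytic and $\nabla V_i(w)=\lambda(\hat\theta_i(w)-w)$.*

**Proof of Lemma 1.** Comparison with $\theta=w$ gives the distance bound. Continuity then gives existence and the closed graph. Adding the optimality inequalities for $\theta\in P_i(w)$ and $\theta'\in P_i(w')$ gives $\langle\theta-\theta',w-w'\rangle\ge0$.

For (b), use $\theta_i^t$ as a candidate in $V_i(w^{t+1})$ and average. The gain is at least $(1/\alpha-\lambda/2)\|w^{t+1}-w^t\|^2$.

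For (c), part (a) places $P_i(w')$ near $\hat\theta_i(w)$ when $w'$ is near $w$. Apply the analytic implicit function theorem to $\nabla J_i(\theta)=\lambda(\theta-w')$, and differentiate (1). ∎

**Lemma 2 (Convexity Along Orbits).** *Under Assumption 1, every $w\in\Omega$ satisfies*

$$\frac{d^2}{ds^2}V_i(e^{sA}w)\Big|_{s=0}=2\lambda\,y_i^\top(\lambda I+K_i)(\lambda I-K_i)^{-1}y_i.\tag{3}$$

The two halves of the condition $\|K_i\|_{\rm op}<\lambda$ have different effects. The bound $K_i\prec\lambda I$ makes the inner problem well posed, while $K_i\succ-\lambda I$ makes (3) positive when $y_i\neq0$.

**Proof of Lemma 2.** Substituting $\theta=e^{sA}(w+\delta)$ in (1) gives

$$V_i(e^{sA}w)=\max_\delta\phi(\delta,s),\qquad\phi(\delta,s)=J_i(w+\delta)-\frac\lambda2\delta^\top e^{2sA}\delta.$$

At $s=0$ and $\delta=\hat\theta_i(w)-w$, we have

$$\phi_{ss}=-2\lambda\|y_i\|^2,\qquad\phi_{\delta s}=-2\lambda y_i,\qquad\phi_{\delta\delta}=K_i-\lambda I.$$

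The maximizer is analytic in $s$ by Lemma 1(c). Hence the second derivative of the maximum is

$$\phi_{ss}-\phi_{\delta s}^\top\phi_{\delta\delta}^{-1}\phi_{\delta s}=2\lambda\,y_i^\top\big[2\lambda(\lambda I-K_i)^{-1}-I\big]y_i,$$

which equals (3). ∎

For a factorized layer, let $X_i^t$ and $Z_i^t$ be the values of $X$ and $Z$ at $\theta_i^t$. Let $G_i^t$ be $\nabla_Zf_i$ at that point, and write

$$\Gamma(g)=\begin{bmatrix}0&g\\g^\top&0\end{bmatrix}.$$

**Lemma 3 (Increasing Potential).** *Under Assumption 2, for every $\lambda>0$ and every sequence of batches, $X^t$ and $X_i^t$ lie in $\mathcal C$. With $g_i^t=G_i^t/\lambda$,*

$$X^t=(I-\Gamma(g_i^t))X_i^t,\qquad\|g_i^t\|_{\rm op}<1,\tag{4}$$

$$\Psi(X^{t+1})\ge\Psi(X^t)+\eta\operatorname{avg}_t\|g_i^t\|^2.\tag{5}$$

*In the gain case, also $Q(X_i^t)\ge Q(X^t)$. In that case, all conclusions hold with $g_i^t=(W_i^t-W^t)/u_i^t$ whenever the maximizers exist, even if $f_i$ is unbounded or nondifferentiable.*

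**Proof of Lemma 3.** We argue by induction and drop the index $t$. By optimality, $X_i$ is a nearest point to $X$ among all factorizations of $Z_i$.

*Gain case.* Write $W_i=be$ with $b\ge0$ and $\|e\|=1$. The pair $(b,u_ie)$ has the same product and norm as $X_i$. Its inner product with $X$ therefore cannot exceed that of $X_i$, so

$$(u_i-b)(u-\langle W,e\rangle)\ge0.$$

Since $u>\|W\|$, we obtain $u_i\ge\|W_i\|$. Also $X_i\ne0$, because $(u,0)$ would be a nearer factorization of zero. Thus $u_i>0$.

Put $g_i=(W_i-W)/u_i$. For differentiable $f_i$, stationarity in $W$ gives $g_i=G_i/\lambda$. Differentiating the squared distance to $X$ along $(e^su_i,e^{-s}W_i)$ gives

$$u_i-u=\langle g_i,W_i\rangle.\tag{6}$$

This proves the identity in (4). By the Cauchy–Schwarz inequality,

$$Q(X)=u_i^2(1-\|g_i\|^2)-\|W_i\|^2+\langle g_i,W_i\rangle^2\le(1-\|g_i\|^2)Q(X_i).\tag{7}$$

As $Q(X)>0$ and $Q(X_i)\ge0$, it follows that $\|g_i\|<1$, $X_i\in\mathcal C$, and $\Psi(X_i)\ge\Psi(X)+\|g_i\|^2$. The cone $\mathcal C$ is convex, and $\sqrt Q$ is concave on it by the reverse triangle inequality. Hence $\Psi$ is concave, and (2) gives (5).

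*Wide case.* Stationarity in $X$ is the identity in (4). Since $X$ has full row rank, so does $X_i$, and $I-\Gamma(g_i)$ is invertible.

For each unit vector $z\in\mathbb R^k$, the matrix $X_i(I-2zz^\top)$ is a factorization of $Z_i$ with the same norm as $X_i$. Therefore

$$0\le z^\top X^\top X_iz=(X_iz)^\top(I-\Gamma(g_i))(X_iz).$$

Since $X_i$ is surjective, $I-\Gamma(g_i)\succ0$. Its eigenvalues other than $1$ are $1\pm\sigma_j$, where $\sigma_j$ are the singular values of $g_i$. Thus $\sigma_j<1$, and

$$-\log\det(I-\Gamma(g_i))=-\sum_j\log(1-\sigma_j^2)\ge\|g_i\|^2.$$

The next iterate is $MX$, where

$$M=(1-\eta)I+\eta\operatorname{avg}_t(I-\Gamma(g_i))^{-1}\succ0.$$

Now (5) follows from $\Psi(MX)=\Psi(X)+\log\det M$ and the concavity of $\log\det$. ∎

Our first theorem applies to every ReLU policy.

**Theorem 1 (Instability of Personalization).** *Let Assumption 1 hold.*

*(i) For $w\in\Omega$ and $\ell=\max_i\|K_i\|_{\rm op}$,*

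$$(Aw)^\top\nabla^2V(w)Aw+\langle\nabla V(w),A^2w\rangle\ge2\lambda\,\frac{\lambda-\ell}{\lambda+\ell}\,\mathbb E_i\|y_i\|^2.$$

*In particular, $\nabla^2V$ has a positive eigenvalue at every stationary point in $\Omega_+$, and $\Omega_+$ contains no local maximum.*

*(ii) For Lebesgue-almost every $w^0$, full-batch MEMRL has no cluster point in $\Omega_+$.*

*(iii) For every $\varepsilon>0$, there is a ReLU instance in which $\Omega_+$ contains a local maximum and (ii) fails, if the curvature condition is relaxed to $-(1+\varepsilon)\lambda I\prec K_i\prec\lambda I$.*

Consequently, almost every full-batch run that stays in a compact subset of $\Omega$ has $A(\theta_i^t-w^t)\to0$. For a ReLU policy, only the output bias can then remain personalized.

**Proof of Theorem 1.** Part (i) follows by averaging (3). Part (iii) is proved in Section IV. For (ii), we adapt the convergence argument of [12] and the saddle-avoidance argument of [13]. We need no smoothness outside $\Omega$.

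Suppose $\bar w\in\Omega$ is a cluster point. By Lemma 1(b), the steps tend to zero and $e_t=V(\bar w)-V(w^t)$ decreases to zero. On $\Omega$, the update is $\Phi(w)=w+\alpha\nabla V(w)$, so $\nabla V(\bar w)=0$.

The Łojasiewicz inequality for analytic functions [12] gives a ball around $\bar w$ on which $|V(\bar w)-V(w)|^\kappa\le C\|\nabla V(w)\|$, with $0<\kappa<1$. For $w^t$ in this ball, Lemma 1(b) and concavity of $x^{1-\kappa}$ give

$$e_t^{1-\kappa}-e_{t+1}^{1-\kappa}\ge\frac{1-\kappa}{2C}\|w^{t+1}-w^t\|.$$

Sum from a time at which $w^t$ is sufficiently close to $\bar w$. The run then never leaves the ball and has finite length, so $w^t\to\bar w$.

At a stationary point in $\Omega_+$, the Jacobian

$$D\Phi=I+\alpha\nabla^2V=(1-\eta)I+\eta\lambda\,\mathbb E_i(\lambda I-K_i)^{-1}$$

is invertible and has an eigenvalue larger than $1$. By the center-stable manifold theorem [14, Theorem III.7], such a fixed point has a neighborhood in which all points whose forward orbits remain there lie on a $C^1$ disc of dimension less than $d$. Countably many of these neighborhoods cover the stationary points in $\Omega_+$. Hence there is a null set that is visited by every run with a cluster point in $\Omega_+$.

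Finally, monotonicity of the $P_i$ shows that any two runs satisfy

$$\|w^t-v^t\|\ge(1-\eta)^t\|w^0-v^0\|.$$

Thus $w^t\mapsto w^0$ is well defined and Lipschitz on its domain, and it maps null sets to null sets. A union over $t$ proves (ii). ∎

For factorized layers, the curvature condition can be removed.

**Theorem 2 (Taskwise Stationarity).** *Under Assumption 2, for every $\lambda>0$, every sequence of batches, and every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\operatorname{avg}_t\|G_i^t\|^2\le\frac{\lambda}{\alpha T}\Big[r\log\big(\|X^0\|+\alpha T\sqrt{2\lambda\bar R}\big)-\Psi(X^0)\Big].$$

Stationarity of $V$ asks only that the task gradients cancel. Here the norm is inside the task average. For an unfactorized layer, $G_i^t=\lambda(Z_i^t-Z^t)$, so this conclusion would force the layer to stop adapting. A factorized layer can keep adapting while the penalty exerts a vanishing force on it.

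**Proof of Theorem 2.** Sum (5) over $t$ and use $\eta/\lambda^2=\alpha/\lambda$. In both cases $\Psi(X)\le r\log\|X\|$, and Lemma 1(a) gives $\|X^T\|\le\|X^0\|+\eta T\sqrt{2\bar R/\lambda}$. ∎

**Corollary 1 (Tabular Policies).** *Let the tasks share finite state and action sets, and let the policy be the softmax of a logit table $Z$ factorized as in Assumption 2. There is $\Delta>0$, depending only on the tasks and $p$, such that for every $\lambda>0$, a full-batch run with $V(w^0)>V^\star-\Delta$ satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E_iJ_i(\theta_i^t)\to V^\star.$$

*Such initializations exist for every $\lambda$.*

With an unfactorized table, Lemma 1(a) bounds the likelihood ratios between adapted policies. Two tasks that require opposite deterministic actions can then never both be solved.

**Proof of Corollary 1.** The return is a polynomial $\rho_i(\pi)$ on a product of simplices, and

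$$\frac{\partial f_i}{\partial Z_{sa}}=\pi_{sa}\Big(\partial_{sa}\rho_i-\sum_b\pi_{sb}\,\partial_{sb}\rho_i\Big).$$

This vector field extends continuously to the boundary. Each of its zeros is a critical point of $\rho_i$ on a relatively open face. A polynomial on an affine space has finitely many critical values, by the semialgebraic Sard theorem [15]. We may therefore choose $\Delta_i>0$ so that no zero has value in $[\max\rho_i-\Delta_i,\max\rho_i)$.

Set $\Delta=\min_ip_i\Delta_i$. Lemma 1(b) and $J_i(\theta_i^t)\ge V_i(w^t)$ give $J_i(\theta_i^t)>\max\rho_i-\Delta_i$ for all $t$. For each $\varepsilon>0$, the field is bounded away from zero on the compact set $\{\varepsilon\le\max\rho_i-\rho_i\le\Delta_i\}$. By Theorem 2, this set is visited $\mathcal O(\log T)$ times in $T$ rounds. This proves the limit.

For existence, take $(u^0,W^0)=(c,0)$ in the gain case. In the wide case, take $U^0=c[I_m,0]$ and $W^0=c^{-1}[0,I_n]$. Any fixed table has a factorization at distance $\mathcal O(1/c)$, so $V(w^0)\to V^\star$ as $c\to\infty$. ∎

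The effect also occurs with sampled trajectories and an inexact solver. Algorithm 1 of [1] accepts $\theta_i^t$ when

$$\|\nabla\tilde J_i(\mathcal D_i^t;\theta_i^t)-\lambda(\theta_i^t-w^t)\|\le\nu.$$

Here $\nabla\tilde J_i$ averages $\sum_h\mathcal R^h\nabla\log\pi(a^h|s^h)$ over a trajectory batch $\mathcal D_i^t$, and $\mathcal R^h=\sum_{l\ge h}\gamma^lr_i(s^l,a^l)$. Let $\tilde G_i^t$ be the same estimate with the derivative taken in $Z$.

**Corollary 2 (Sampled Trajectories).** *In the gain case, let $\pi(a|s)\propto\exp\langle uW,\varphi(s,a;\xi)\rangle$ on a finite action set $\mathcal A$, with $\|\varphi\|\le1$. Let $\lambda>2R/(1-\gamma)^2$, and use the tolerance $\nu_t=\varepsilon\lambda(u^t-\|W^t\|)/2$, where $0<\varepsilon\le1/2$. However the accepted parameters and batches are produced,*

$$\frac1T\sum_{t=0}^{T-1}\operatorname{avg}_t\|\tilde G_i^t\|^2\le\frac\lambda{\alpha T}\log\frac{\big(u^0+\eta T\sqrt{\log|\mathcal A|}\big)^2}{Q(X^0)}+6\lambda^2\varepsilon.$$

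**Proof of Corollary 2.** Put $g_i=\tilde G_i/\lambda$. The weights $\mathcal R^h$ are nonnegative and sum to at most $R/(1-\gamma)^2$. Moreover, $\|\nabla_Z\log\pi\|\le2$, and

$$\langle\nabla_Z\log\pi(a|s),Z\rangle=\log\pi(a|s)-\sum_b\pi(b|s)\log\pi(b|s)\le\log|\mathcal A|.$$

Hence $\|g_i\|<1$ and $\langle g_i,Z_i\rangle\le\log|\mathcal A|$.

Let $X'=(I-\Gamma(g_i))X_i$. The stopping rule gives $\|X'-X\|\le\nu_t/\lambda$. The distance from $X\in\mathcal C$ to $\partial\mathcal C$ is $(u-\|W\|)/\sqrt2$, so $X'\in(1-\varepsilon)X+\mathcal C$. Thus $X'\in\mathcal C$ and $Q(X')\ge(1-\varepsilon)^2Q(X)$.

Apply (7) to $X'$. It gives $Q(X_i)>0$, and $u_i$ has the sign of $u'=u_i-\langle g_i,W_i\rangle>0$. Therefore $X_i\in\mathcal C$, and

$$\Psi(X_i)\ge\Psi(X)+\|g_i\|^2-4\varepsilon.$$

Also, $x=u_i-(1+\varepsilon)u$ satisfies $x\le\langle g_i,Z_i\rangle/u_i$ and $x\le u_i$, so $x\le\sqrt{\log|\mathcal A|}$. Consequently,

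$$u^T\le e^{\eta\varepsilon T}\big(u^0+\eta T\sqrt{\log|\mathcal A|}\big).$$

Concavity of $\Psi$, summation over $t$, and $\Psi(X^T)\le2\log u^T$ finish the proof. ∎

We return to exact inner solutions and let one gain multiply all the weights. Let $\rho_i(Z)\in[0,\bar R]$ be the continuous return of any policy class with weights $Z\in\mathbb R^n$. Allowing weight decay $\omega\ge0$, we apply (1)–(2) to

$$J_i(u,W)=f_i(uW),\qquad f_i(Z)=\rho_i(Z)-\frac\omega2\|Z\|^2.\tag{8}$$

For a bias-free ReLU network of depth $L$, the factor $u^L$ is an inverse temperature. Since $f_i$ is continuous and bounded above, $P_i$ still has nonempty values and a closed graph.

**Theorem 3 (All or Nothing).** *Consider (8) with any $\lambda>0$ and $u^0>\|W^0\|$. Let the batches be full, or consist of $B$ independent draws from $p$. Let $\mathcal E$ be the event that the weights $Z_i^t$, $i\in\mathcal B^t$, remain bounded. If $\omega>0$, then $\mathcal E$ always holds. Almost surely on $\mathcal E$, exactly one of the following occurs.*

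- ***Nothing:*** *$w^t$ is bounded and $\sum_t\|\theta_i^t-w^t\|^2<\infty$ for every $i$. Every cluster point satisfies $\bar w\in P_i(\bar w)$ for all $i$.*
- ***All:*** *$u^t\to\infty$ and $V_i(w^t)\to\sup f_i$ for every $i$. In particular, $V(w^t)\to V^\star=\sup V$.*

*If the $f_i$ are differentiable and have no common stationary point, only the second alternative is possible.*

*In the second alternative, suppose each $f_i$ has a unique maximizer $Z_i^\star$, and put $\sigma^2=\mathbb E_i\|Z_i^\star-\mathbb E_jZ_j^\star\|^2$. Then, almost surely,*

$$(u^t)^4/t\to4\alpha\lambda\sigma^2.\tag{9}$$

*If also the batches are full and $\sigma>0$, then, with $G_i^t=\lambda g_i^t$,*

$$V^\star-V(w^t)\sim\frac\sigma4\sqrt{\frac\lambda{\alpha t}},\qquad\mathbb E_i\|G_i^t\|^2\sim\frac\lambda{4\alpha t}.\tag{10}$$

Disagreement among the tasks thus forces global convergence. The parameter $\lambda$ affects the time scale but not the limiting returns. The limit in (9) does not depend on the batch size, and the second constant in (10) does not depend on the tasks.

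**Proof of Theorem 3.** *Boundedness.* Suppose $\omega>0$. Comparing $\theta_i^t$ with $(u^t,0)$ gives

$$\omega\|Z_i^t\|^2\le2\bar R+\lambda\|W^t\|^2.$$

Choose $b\ge\|W^0\|$ with $\omega b^4\ge2\bar R+\lambda b^2$. If $\|W^t\|\le b$, then $X_i^t\in\mathcal C$ gives $\|W_i^t\|^2\le\|Z_i^t\|\le b^2$. Hence $\|W^{t+1}\|\le b$, and $\mathcal E$ follows by induction.

For any $\omega$, on $\mathcal E$ there is likewise a finite $b$ such that, for all sampled tasks,

$$\|Z_i^t\|\le b^2,\qquad\|W_i^t\|\le b,\qquad\|W^t\|\le b,\qquad|u_i^t-u^t|\le b.\tag{11}$$

The last bound uses (6). By Lemma 3, $Q(X^t)$ is nondecreasing.

*The case of bounded $Q(X^t)$.* By (11), $X^t$ and the sampled $X_i^t$ are bounded. Equation (4) gives $\|\theta_i^t-w^t\|\le\|g_i^t\|\|X_i^t\|$, so (5) yields

$$\sum_t\operatorname{avg}_t\|\theta_i^t-w^t\|^2<\infty.$$

A series of adapted $[0,1]$-valued variables converges, almost surely, exactly when the series of their conditional means does [16, Ch. 2]. Apply this to $\operatorname{avg}_t\min\{1,\|\theta_i^t-w^t\|^2\}$ to obtain summability for every task.

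The closed graph now gives $\bar w\in P_i(\bar w)$ at each cluster point. Since $\bar u^2\ge Q(X^0)>0$, differentiability would imply $\nabla f_i(\bar u\bar W)=0$ for every $i$.

*The case $Q(X^t)\to\infty$.* Both $u^t$ and $u_i^t$ are at least $\sqrt{Q(X^t)}$. Thus the sampled $W_i^t=Z_i^t/u_i^t$ tend to zero, and (2) gives $W^t\to0$. For every task and every fixed $Z$,

$$V_i(w^t)\ge f_i(Z)-\frac\lambda2\|Z/u^t-W^t\|^2\to f_i(Z).\tag{12}$$

This proves the second alternative.

*Rates.* Since $f_i(Z_i^t)\ge V_i(w^t)$, boundedness and uniqueness give $Z_i^t\to Z_i^\star$ along the rounds in which $i$ is sampled. The weights $Z^t=u^tW^t$ satisfy

$$Z^{t+1}=(1-\eta)\frac{u^{t+1}}{u^t}Z^t+\eta\operatorname{avg}_t\frac{u^{t+1}}{u_i^t}Z_i^t.$$

Both ratios tend to $1$ by (11). Hence $Z^t$ is bounded and $Z^t-Y^t\to0$, where

$$Y^0=0,\qquad Y^{t+1}=(1-\eta)Y^t+\eta\operatorname{avg}_tZ_i^\star.$$

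The definition of $g_i^t$ gives

$$(u^t)^2g_i^t=Z_i^\star-Y^t+o(1).\tag{13}$$

Combining this with (2) and (6), we obtain

$$(u^{t+1})^4-(u^t)^4=4\eta\operatorname{avg}_t\langle Z_i^\star-Y^t,Z_i^\star\rangle+o(1).$$

The sequence $Y^t$ is uniformly bounded and determined before batch $t$ is drawn. By the strong law for bounded martingale differences, we may replace $\operatorname{avg}_t$ by $\mathbb E_i$ in time averages. Summing the recursion for $Y^t$ shows that its time average tends to $\mathbb E_iZ_i^\star$. This proves (9).

With full batches, $Y^t\to\mathbb E_iZ_i^\star$. By (1) and (12),

$$\frac\lambda2(u_i^t)^2\|g_i^t\|^2\le\max f_i-V_i(w^t)\le\frac{\lambda\|Z_i^\star-Z^t\|^2}{2(u^t)^2}.$$

Equation (13) therefore gives

$$V^\star-V(w^t)\sim\frac{\lambda\sigma^2}{2(u^t)^2},\qquad\mathbb E_i\|G_i^t\|^2\sim\frac{\lambda^2\sigma^2}{(u^t)^4}.$$

Substituting (9) proves (10). ∎

## IV. Sharpness Examples

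The first two examples use the following MDP of horizon two. At the initial state, action $a$ keeps the agent there with probability $c(a)\in[0,1]$. Otherwise the agent moves to an absorbing state with zero reward. Given a target $y\ge0$, action $a$ earns $2y+1/\gamma-c(a)$. Writing $\mu=\sum_a\pi(a)c(a)$, the return is

$$(2y+1/\gamma-\mu)(1+\gamma\mu)=\text{const}-\gamma(\mu-y)^2.\tag{14}$$

We discard additive constants below.

**Proof of Theorem 1(iii).** Take one hidden ReLU unit and three actions, with logits

$$(z_1,z_2,0)=\big(U_1(v^\top x)_+,\ U_2(v^\top x)_+,\ 0\big).$$

The parameter is $(U_1,U_2,v_1,v_2)$, and $A=\operatorname{diag}(1,1,-1,-1)$. Use three equally likely initial states of type (14), with inputs $x_1=(1,\sqrt2)$, $x_2=(1,-\sqrt2)$, and $x_3=(1,0)$. Along the orbit $w(s)=(e^s,0,e^{-s},0)$, all three have logits $(1,0,0)$.

At these logits, the linear map $c\mapsto\nabla_z\mu$ is onto $\mathbb R^2$ and annihilates constants. For small $\beta>0$, we can therefore choose the vectors $c$ near $(\frac12,\frac12,\frac12)$ so that $\nabla_z\mu_1=\nabla_z\mu_2=(\beta/2,0)$ and $\nabla_z\mu_3=(0,\beta)$. Let $\psi(\theta)$ be

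$$\beta^{-1}\Big(\frac{\mu_1+\mu_2}{\sqrt2},\ \frac{\mu_1-\mu_2}{\sqrt2},\ \mu_3\Big)$$

minus its value at $w(0)$. Its Jacobian $D_s$ at $w(s)$ has rows

$$(e^{-s},0,e^s,0)/\sqrt2,\qquad(0,0,0,e^s),\qquad(0,e^{-s},0,0).$$

Thus $D_sD_s^\top=\operatorname{diag}(\cosh2s,e^{2s},e^{-2s})$. By choosing the targets and scaling the rewards, we obtain two equally likely tasks with

$$J_\pm(\theta)=-\frac{\varrho\lambda}2\|\psi(\theta)\mp\tau\zeta\|^2,\qquad\zeta=(0,1,1),\qquad\varrho=1+\varepsilon/2,$$

where $\tau$ is small.

At $(w,\tau)=(w(0),0)$, the unique inner maximizer is $w(0)$. The task Hessian there has eigenvalues $-\varrho\lambda$ and $0$. As in Lemma 1(c), the maximizers are unique and analytic in $(w,\tau)$ nearby, and they satisfy the relaxed curvature condition. Since $V$ is even in $\tau$,

$$V(w,\tau)=V(w,0)+\tau^2E(w,\tau)$$

with $E$ continuous.

On a small closed ball $N$ around $w(0)$, we have $V(w,0)\le0$, with equality exactly when $\psi(w)=0$. Because $D_0$ has rank three, this zero set is the orbit. On the orbit,

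$$\begin{aligned}E(w(s),0)&=-\frac\lambda2\min_\delta\big[\varrho\|D_s\delta-\zeta\|^2+\|\delta\|^2\big]\\&=-\frac{\varrho\lambda}2\,\zeta^\top(I+\varrho D_sD_s^\top)^{-1}\zeta\\&=\frac{\varrho\lambda}2\Big[\frac{\varrho^2-1}{1+\varrho^2+2\varrho\cosh2s}-1\Big].\end{aligned}$$

Since $\varrho>1$, this is uniquely maximized at $s=0$.

For $\tau>0$, consider the compact neighborhood

$$N_\tau=\{w\in N:\ V(w,\tau)\ge V(w(0),\tau)-\tau^3\}.$$

Its points satisfy $V(w,0)\ge-\mathcal O(\tau^2)$ and $E(w,\tau)\ge E(w(0),\tau)-\tau$. Hence $N_\tau$ shrinks to $w(0)$ as $\tau\downarrow0$. For small $\tau$, it lies in the interior of $N$ and therefore contains a local maximum of $V$. The steps from $N_\tau$ also tend uniformly to zero, so they land in $N$. Lemma 1(b) then makes $N_\tau$ forward invariant.

Finally, $\hat\theta_+\ne\hat\theta_-$ on $N_\tau$. Otherwise, subtracting their first-order conditions would give $D\psi^\top\zeta=0$, contradicting full row rank. Since $A$ is invertible, $N_\tau$ lies in the relaxed set $\Omega_+$. Every run starting in $N_\tau$ has all its cluster points there. ∎

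**Tightness of Theorem 2.** Let $\operatorname{sig}$ be the logistic function. Use (14) with two actions, $\mu=\operatorname{sig}(uW)$, and equally likely targets $1/4$ and $3/4$. The only stationary points of the two returns are their respective maximizers $Z=\mp\log3$.

With $W^0=0$, full batches, and symmetric tie-breaking, $W^t=0$ for all $t$. Moreover, $|Z_i^t|\le\log3$, since otherwise replacing $W_i^t$ by $Z_i^\star/u_i^t$ would improve both terms of (1). Theorem 3 gives

$$\sum_{t<T}\mathbb E_i\|G_i^t\|^2\sim\frac\lambda{4\alpha}\log T.$$

This matches Theorem 2 asymptotically within a factor of $8$.

**Saturation.** Consider the two-armed bandits $J_1=\operatorname{sig}(uW)$ and $J_2=1-J_1$, with $p=(3/4,1/4)$ and full batches. Suppose $u>W\ge b$, with $b$ large. Lemma 1(a) gives $Z_i\ge uW/4$, so $|g_i|\le e^{-uW/4}/\lambda$. By (4), $Z_i-uW=\mathcal O(u^2e^{-uW/4})$. Hence, uniformly as $b\to\infty$,

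$$W_i-W=\pm(1+o(1))\,u\operatorname{sig}'(uW)/\lambda,$$

with the plus sign for task 1. The average is positive, so $W^t$ increases and task 2 never earns more than $e^{-b^2/4}$. The tasks have no common stationary point. Thus neither the initial condition in Corollary 1 nor the event $\mathcal E$ in Theorem 3 can be dropped.

## V. Conclusions

We studied whether the Moreau penalty fixes a degree of personalization for network policies. For ReLU policies, personalization beyond the output bias is unstable while the task curvatures stay below $\lambda$, and this threshold is exact. With a common gain, weight decay, and differentiable tasks sharing no stationary point, MEMRL converges to full personalization for every $\lambda$.

Except for Corollary 2, the results assume exact inner maximization. Theorem 3 therefore identifies the limit of the method without providing an efficient global optimizer: as the effective weight $\lambda/(u^t)^2$ vanishes, each inner problem approaches an unregularized RL problem. The global behavior of plain ReLU policies outside $\Omega$ remains open.

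## References

[1] M. T. Toghani, S. Perez-Salazar, and C. A. Uribe, "On first-order meta-reinforcement learning with Moreau envelopes," arXiv:2305.12216, 2023.

[2] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," *ICML*, 2017.

[3] P. Zhou, X. Yuan, H. Xu, S. Yan, and J. Feng, "Efficient meta learning via minibatch proximal update," *NeurIPS*, 2019.

[4] C. T. Dinh, N. H. Tran, and T. D. Nguyen, "Personalized federated learning with Moreau envelopes," *NeurIPS*, 2020.

[5] K. Mishchenko, S. Hanzely, and P. Richtárik, "Convergence of first-order algorithms for meta-learning with Moreau envelopes," arXiv:2301.06806, 2023.

[6] L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio, "Sharp minima can generalize for deep nets," *ICML*, 2017.

[7] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.

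[8] L. Ziyin, M. Wang, H. Li, and L. Wu, "Parameter symmetry and noise equilibrium of stochastic gradient descent," *NeurIPS*, 2024.

[9] B. Li, L. Zhang, and N. He, "Implicit regularization of sharpness-aware minimization for scale-invariant problems," *NeurIPS*, 2024.

[10] S. M. R. Arnold, S. Iqbal, and F. Sha, "When MAML can adapt fast and how to assist when it cannot," *AISTATS*, 2021.

[11] N. Saunshi, Y. Zhang, M. Khodak, and S. Arora, "A sample complexity separation between non-convex and convex meta-learning," *ICML*, 2020.

[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, no. 2, 2005.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," *COLT*, 2016.

[14] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

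[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
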